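# On the solution set of the average distance location problem with a convex demand region

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the single facility location problem with average distances can have several optimal solutions when the demand fills a convex region. For any norm on $\mathbb R^d$ and any distribution with convex support and finite mean, we prove that the solution is unique if $d\le3$. If $d\ge4$, the solution sets that occur, as the norm and the demand vary, are exactly the nonempty compact convex sets of dimension at most $d-3$. For bounded regions and densities bounded above and below, we prove a sharp quantitative version whose constants depend on neither the norm nor the region. In particular, near its minimizer the objective then grows at least quadratically in the plane and at least cubically in dimension three. The results extend to monotone norms of several average distances whose distributions have a common convex support.

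**Mathematics Subject Classification (2020)** 90B85 · 90C31 · 52A21

## 1 Introduction

In location models with regional demand, customers are spread over a set according to a probability distribution, and a facility is placed so as to minimize the expected distance to them [2,12]. Puerto and Rodríguez-Chía [12] described the whole solution set of this problem as an intersection of translated normal cones, extending the description of Durier and Michelot [4] for finitely many demand points. Their examples show that this set can have interior points, for instance for two distant squares in the rectilinear plane. In those examples the demand is disconnected. This suggests a question about the most common model of regional demand: *if the demand fills one convex region, can the solution set be more than a point?*

The classical uniqueness theorems put their main hypothesis on the norm. The solution is unique if the norm is strictly convex and the demand is not concentrated on a line, see Garkavi and Shmatkov [5], Kemperman [8] and [12, Theorem 3.3]. Strict convexity is also necessary if all finite noncollinear demand sets are allowed [9]. These results exclude the polyhedral norms, which model travel along finitely many directions. For such norms, Talbut et al. [14] recently studied uniqueness with *squared* distances, where the square supplies the missing convexity. Quantitative uniqueness, in the form of quadratic growth of the objective, was obtained for Euclidean norms by Cardot et al. [1] and by Minsker and Strawn [10].

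We allow every norm, and we find that the answer depends on the dimension. If the support of the demand is convex, the solution is unique in dimension at most three. In dimension four, uniform demand on a polytope can have a segment of solutions under a polyhedral norm. In dimension $d\ge4$ the possible solution sets are precisely the nonempty compact convex sets of dimension at most $d-3$. The threshold comes from the convex hull property of Wendell and Hurter [15], which holds in all normed planes and, in higher dimension, only in inner product spaces [3,11]. We apply it to the quotient by the directions of the solution set. The planar case of the uniqueness statement may be folklore, but we have not found the other cases in the literature.

Most of our effort goes into approximate solutions, since these are what algorithms and discretization schemes deliver. Suppose that the region has diameter one and that the density is comparable to the uniform one. Let $\tau\ge0$ be the inradius of the region. At distance $\rho\le1$ from the optimal solution, we show that the excess cost is at least
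$$c\rho^2\quad\text{if } d=2,\qquad\qquad c\rho^2(\rho+\tau)\quad\text{if } d=3,$$
where $c>0$ depends only on the density bounds. Both estimates are sharp. They follow from a theorem valid in every dimension $d\ge2$, which confines the approximate solutions near affine subspaces of codimension two and, if $d\ge3$, three.

Section 2 collects the tools. Section 3 determines the optimal solution sets, and Sect. 4 treats approximate solutions. Sections 5 and 6 apply the results to the extended model and the discretization scheme of [12]. Some open questions close the paper.

## 2 Basic tools and definitions

Let $X$ be a real vector space of dimension $d$, with a norm $\gamma$, unit ball $B$ and dual unit ball $B^o$. Distances and diameters refer to $\gamma$. The demand is a Borel probability measure $\mu$ with finite first moment and support $T$. We study
$$\min_{x\in X}\ \phi(x):=\int_T\gamma(x-t)\,\mu(\mathrm dt).$$
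The optimal value is $\phi^*$. The solution set $M_\phi$ is nonempty, compact and convex. We use three known facts.

**Theorem 2.1**

1. *$\partial\gamma(z)=\{p\in B^o:\langle p,z\rangle=\gamma(z)\}$ for all $z\in X$.*
2. *(See [7] and [12, Theorem 2.2]) $x^*\in M_\phi$ if and only if there is a Borel map $q:X\to B^o$ with $q(t)\in\partial\gamma(t-x^*)$ for all $t$ and $\int q\,\mathrm d\mu=0$.*
3. *(See [15] and [12, Theorem 3.4]) If $d\le2$, the closed convex hull of $T$ meets $M_\phi$.*

In part 2 the inclusion is usually stated almost everywhere. It can be made to hold everywhere by using a Borel selection of $\partial\gamma$ on the exceptional set. Part 3 is immediate for $d\le1$.

Suppose that $0\in M_\phi$, fix such a map $q$, and define
$$D_v(t):=\gamma(t-v)-\langle q(t),t-v\rangle,\qquad \beta(t,t'):=\langle q(t')-q(t),t'-t\rangle .$$
Then
$$D_v\ge0,\qquad \int D_v\,\mathrm d\mu=\phi(v)-\phi^*,\qquad 0\le\beta(t,t')\le2\gamma(t-t').\tag{1}$$
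The next inequality underlies the whole paper. It is a discrete form of the Cauchy–Schwarz inequality for the Hessian of a convex function.

**Lemma 2.1** *Let $t,t',v\in X$, let $N\ge1$ be an integer, and put $t_j=t+\frac jN(t'-t)$. Then*
$$|\langle q(t')-q(t),v\rangle|\le\sum_{j=0}^N D_v(t_j)+\frac{\beta(t,t')}{N}.$$

*Proof* For any $a,b\in X$ we have $\langle q(a),b-v\rangle\le\gamma(b-v)=D_v(b)+\langle q(b),b-v\rangle$. Since also $\langle q(b)-q(a),a\rangle\le0$, it follows that
$$\langle q(b)-q(a),v\rangle\le D_v(b)+\langle q(b)-q(a),b-a\rangle .$$
Sum over $(a,b)=(t_{j-1},t_j)$, for which $b-a=(t'-t)/N$. Exchanging $t$ and $t'$ gives the other sign. □

**Definition 2.1** Let $\Lambda\ge1$. The measure $\mu$ is *$\Lambda$-regular* if $T$ is a compact convex set with more than one point, and $\mu$ has a density with values in $[1/\Lambda,\Lambda]$ with respect to the uniform probability measure on $T$.

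The uniform measure is taken in the affine hull of $T$, so $T$ need not have interior points. If we condition a $\Lambda$-regular measure on a closed convex set of positive measure, we obtain a $\Lambda^2$-regular measure. The letters $c$ and $C$, with or without indices, denote positive constants depending only on $d$ and $\Lambda$. Those without indices may change from line to line.

**Lemma 2.2** *Let $\mu$ be $\Lambda$-regular.*

1. *If $f\ge0$ is Borel and $\lambda\in[0,1]$, then $\iint f((1-\lambda)t+\lambda t')\,\mu(\mathrm dt)\mu(\mathrm dt')\le C\int f\,\mathrm d\mu$.*
2. *If $\nu$ is a seminorm with $A:=\max_T\nu>0$, then $\mu\{\nu\le a\}\le Ca/A$ for all $a>0$.*
3. *If $r$ is linear, $|r|\le1$ on $T$ and $\mu\{r>0\}=\mu\{r<0\}=\frac12$, then $\mu\{0<r\le a\}\ge ca$ for $0<a\le1$.*

*Proof* (1) By symmetry assume $\lambda\le\frac12$. For fixed $t'\in T$, the map $t\mapsto(1-\lambda)t+\lambda t'$ sends $T$ into $T$ with Jacobian at least $2^{-d}$.

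(2) Choose a linear $\ell$ with $|\ell|\le\nu$ and $\max_T|\ell|=A$. If the interval $\ell(T)$ is shorter than $A/2$, then $|\ell|>A/2$ on $T$ and the claim is trivial. Otherwise, $T$ contains two cones over any level section of $\ell$, with total height at least $A/2$. Hence the density of $\ell$ under the uniform measure is at most $2d/A$.

(3) We may assume that $\mu\{r>a\}\ge\frac14$, since otherwise $\mu\{0<r\le a\}\ge\frac14$. The density of $r$ under the uniform measure is then at least $1/(4\Lambda)$ somewhere in $[-1,0)$ and somewhere in $(a,1]$. It is unimodal by the Brunn–Minkowski inequality [13], so the same bound holds on $[0,a]$. □

## 3 The basic model. Uniqueness and shape of the solution set

We first show that, for convex demand, every customer is indifferent among the optimal locations. With squared distances this holds for any demand [14, Lemma 3.2]. With distances it already fails for two demand points of equal weight.

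**Theorem 3.1** *Assume that $T$ is convex, and let $V$ be the linear subspace parallel to the affine hull of $M_\phi$.*

1. *For all $x\in M_\phi$ and $t\in T$ we have $\gamma(t-x)=\operatorname{dist}(t,x+V)$.*
2. *Either $M_\phi$ is a single point or $\dim M_\phi\le d-3$. In particular, the optimal solution is unique if $d\le3$.*

*Proof* (1) Translate so that $0$ is in the relative interior of $M_\phi$. Take $v$ with $\pm v\in M_\phi$. The function
$$D_v(t)+D_{-v}(t)=\gamma(t-v)+\gamma(t+v)-2\gamma(t)$$
is continuous and nonnegative, and its integral is zero by (1). Hence $D_v$ vanishes at every point of $T$. Since $T$ is convex, Lemma 2.1 with $N\to\infty$ shows that $\langle q(\cdot),v\rangle$ is constant on $T$. The constant is zero because $\int q\,\mathrm d\mu=0$.

These vectors $v$ span $V$, so $q(t)$ annihilates $V$ for every $t\in T$. Thus $\gamma(t-y)\ge\langle q(t),t\rangle=\gamma(t)$ for all $y\in V$. If $y\in M_\phi$, both sides have the same integral, so by continuity they agree on $T$.

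(2) We use induction on $d$, the case $d=0$ being trivial. Suppose that $V\ne\{0\}$ and $\dim X/V\le2$. Let $\pi:X\to X/V$ be the quotient map and $\bar\gamma$ the quotient norm. For every $x\in X$,
$$\int\bar\gamma(\pi t-\pi x)\,\mu(\mathrm dt)\ge\int\langle q(t),t-x\rangle\,\mu(\mathrm dt)=\int\bar\gamma(\pi t)\,\mu(\mathrm dt).$$
So $0$ solves the location problem in $X/V$ for the image of $\mu$. The support of that image is the closure of $\pi T$, which is convex. By induction $0$ is the only solution, and by Theorem 2.1(3) it lies in the closure of $\pi T$. Therefore $\inf_{t\in T}\operatorname{dist}(t,V)=0$.

By part 1, $\gamma(x-x')\le2\operatorname{dist}(t,V)$ for all $x,x'\in M_\phi$ and $t\in T$. Hence $M_\phi$ is a point, which contradicts $V\neq\{0\}$. □

The proof indicates how to lose uniqueness. We start from a convex body in dimension three that does not contain its own optimal solution.

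*Example 3.1* Put $\sigma(y)=y_1+y_2+y_3$, and consider uniform demand on
$$\{y\in\mathbb R^3_+:9\le\sigma(y)\le10\}$$
with the norm $\|\cdot\|_1$. The unique solution is $(m,m,m)$, where $m$ is the median of a coordinate. It is determined by $(10-m)^3-(9-m)^3=271/2$, which gives
$$a:=9-3m=\tfrac12\big(\sqrt{1623}-39\big)>\tfrac12 .$$
Let $R$ be this body translated by $-(m,m,m)$. The unique solution for $R$ is $0$. Moreover, $\|y\|_1\ge\sigma(y)\ge a$ on $R$, with equality throughout at $y^0=\frac a3(1,1,1)\in R$.

Now take $X=\mathbb R^3\times\mathbb R$, $\gamma(y,z)=\max\{\|y\|_1,|z|\}$, and uniform demand on the prism $R\times[-\frac12,\frac12]$. The objective is at least the mean of $\|y\|_1$ over $R$. Equality holds exactly on the segment
$$M_\phi=\{0\}\times[-(a-\tfrac12),\,a-\tfrac12].$$

**Theorem 3.2** *Let $d\ge4$ and let $M\subset\mathbb R^d$ be a nonempty compact convex set of dimension at most $d-3$. There are a norm and a $d$-dimensional polytope $T$ such that $M_\phi=M$ for uniform demand on $T$. If $M$ is a polytope, the norm can be taken polyhedral.*

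*Proof* After an affine change of coordinates, $X=\mathbb R^3\times\mathbb R^{d-3}$ and $M=\{0\}\times M'$ with $0\in M'$. Let $Q=[-1,1]^{d-3}$ and $W=Q-M'$. With the notation of Example 3.1, put $T=R\times Q$.

Let $U$ consist of the outer unit facet normals of $W$ if $W$ is a polytope, and of all Euclidean unit vectors otherwise. Rescale $U$ so that $|\langle e,z\rangle|\le a$ for all $e\in U$ and $z\in W$. Put $\theta_e=\max_{z\in W}\langle e,z\rangle/a\in[0,1]$. Then
$$W=\{z:\langle e,z\rangle\le\theta_ea\ \text{ for all }e\in U\}.$$
Since $U$ spans $\mathbb R^{d-3}$, the following formula defines a norm:
$$\gamma(y,z)=\max\Big\{\|y\|_1,\ \max_{e\in U}\big|\langle e,z\rangle+(1-\theta_e)\sigma(y)\big|\Big\}.$$

If $y\in R$ and $z\in W$, then $-a\le\langle e,z\rangle+(1-\theta_e)\sigma(y)\le\sigma(y)$, so $\gamma(y,z)=\|y\|_1$. If $z\notin W$, then $\gamma(y^0,z)>a=\|y^0\|_1$. Consequently $\phi(x_1,x_2)$ is at least the mean of $\|y\|_1$ over $R$, and by continuity of $\gamma$ equality holds if and only if $x_1=0$ and $Q-x_2\subset Q-M'$. Comparing support functions shows that this inclusion is equivalent to $x_2\in M'$. □

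*Remark 3.1* Connectedness of $T$ is not enough for Theorem 3.1(2). In $\mathbb R^2\times\mathbb R$ take $\gamma(y,z)=\max\{\|y\|_2,|z|\}$ and uniform demand on the ring $\{1\le\|y\|_2\le2,\ |z|\le\frac12\}$. The argument of Example 3.1 gives $M_\phi=\{0\}\times[-\frac12,\frac12]$.

## 4 Approximate solutions

In this section $\mu$ is $\Lambda$-regular. Let $\Delta$ be the diameter of $T$, and let $\tau\Delta$ be the largest radius of a ball contained in $T$, so that $0\le\tau\le\frac12$. For $0<\varepsilon\le1$ define
$$M_\phi^\varepsilon:=\{x:\phi(x)\le\phi^*+\varepsilon\Delta\}.$$
Our aim is Theorem 4.1, which bounds the size of this set. The bounds must cover arbitrarily thin regions, and we reach them through four lemmas.

The lemmas share the following setting. We normalize so that $\Delta=1$ and $0\in M_\phi$, and we fix $q$ as in Sect. 2. Then $\gamma(t)\le\phi(t)+\phi(0)\le2$ on $T$. Points $v_1,\dots,v_m\in M^\varepsilon_\phi$, with $1\le m\le d$, span a subspace $V$. We write $\pi$ for the quotient map onto $X/V$, $\bar\gamma$ for the quotient norm, and $\|p\|_V$ for the norm of the restriction of a functional $p$ to $V$. We assume that $s\in(0,1]$ satisfies
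$$\gamma(v_1)\ge s,\qquad s\|p\|_V\le2^d\sum_{i}|\langle p,v_i\rangle|\quad\text{for all }p\in X^*.\tag{2}$$
Informally, $M_\phi^\varepsilon$ has width of order at least $s$ in all directions of $V$. We seek lower bounds for
$$H:=\varepsilon/s^2.$$

Put $D=\sum_iD_{v_i}$ and $g(t)=\|q(t)\|_V$. By (1), $\int D\,\mathrm d\mu\le d\varepsilon$. Lemma 2.1 and (2) give, with $C_0=d2^d$,
$$s\|q(t')-q(t)\|_V\le C_0\Big(\sum_{j=0}^ND(t_j)+\frac{\beta(t,t')}N\Big).\tag{3}$$
We shall average (3) over random segments, as in the classical proof of the Poincaré inequality on convex domains [6, Sect. 7.8].

**Definition 4.1** A point $z\in X$ is *axial* if $\operatorname{dist}(z,V)\le\frac12\gamma(z)+\frac s{64}$.

**Lemma 4.1** *We have $\int g\,\mathrm d\mu\le C\sqrt H$. If $t,t'$ are independent with law $\mu$, the segment $[t,t']$ contains an axial point with probability at most $CH$.*

*Proof* Since $q$ has mean zero, Jensen's inequality, (3) and Lemma 2.2(1) give
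$$s\int g\,\mathrm d\mu\le s\,\mathbb E\|q(t')-q(t)\|_V\le C(N\varepsilon+1/N).$$
Taking $N=\lceil\varepsilon^{-1/2}\rceil$ proves the first claim.

For the second, take $N=\lceil96C_0/s\rceil$ and put $Z=\sum_{j=0}^N D(t_j)$. Suppose that $[t,t']$ contains an axial point and that $Z<s/(28C_0)$. Some grid point $z=t_j$ is within $s/96$ of the axial point, and hence
$$\operatorname{dist}(z,V)\le\tfrac12\gamma(z)+\tfrac s{32}.$$
We claim that $g(z)\ge\frac17$.

If $\gamma(z)\ge s/8$, then $\operatorname{dist}(z,V)\le\frac34\gamma(z)$. A point $y\in V$ nearest to $z$ satisfies $\langle q(z),y\rangle\ge\frac14\gamma(z)$ and $\gamma(y)\le\frac74\gamma(z)$, which gives the claim. If $\gamma(z)<s/8$ and $g(z)<\frac17$, then
$$Z\ge D_{v_1}(z)\ge(1-g(z))\gamma(v_1)-2\gamma(z)\ge s/2,$$
a contradiction. The claim is proved.

Apply (3) to $[t,z]$ and to $[z,t']$, using the same grid. Both $g(t)$ and $g(t')$ differ from $g(z)$ by at most $C_0(Z+2/N)/s\le\frac1{14}$, so both are at least $\frac1{14}$. By independence and Markov's inequality, the probability to be estimated is therefore at most
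$$\frac{28C_0\,\mathbb EZ}{s}+\Big(14\int g\,\mathrm d\mu\Big)^2\le \frac{CN\varepsilon}{s}+CH\le CH.\qquad □$$

**Lemma 4.2** *If the linear span of $\pi T$ has dimension at most one, then $H\ge c$.*

*Proof* If $T\subset V$, every point of $T$ is axial and Lemma 4.1 applies. Otherwise $V$ is a hyperplane of $Y=\operatorname{span}(T\cup V)$. Choose a linear functional $r$ on $Y$ with $|r|=\operatorname{dist}(\cdot,V)$, and $w\in Y$ with $r(w)=\gamma(w)=1$. Then $\mu\{r=0\}=0$.

For $t\in T$ with $r(t)\ne0$, write $t=r(t)w+y$, where $y\in V$ and $\gamma(y)\le2\gamma(t)$. Then
$$1\ge\operatorname{sgn}r(t)\,\langle q(t),w\rangle\ge\frac{\gamma(t)}{|r(t)|}\,(1-2g(t)).$$
Since $\gamma(t)\ge|r(t)|$, this yields $|\langle q(t),w\rangle-\operatorname{sgn}r(t)|\le4g(t)$ when $g(t)\le\frac12$. The same bound is trivial when $g(t)>\frac12$.

As $q$ has mean zero, the number $b=\int\operatorname{sgn}r\,\mathrm d\mu$ satisfies $b^2\le CH$. The endpoints of a random segment lie on opposite sides of $V$ with probability $(1-b^2)/2$. In that event the segment contains an axial point. Hence $(1-b^2)/2\le CH$, and $H\ge c$. □

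When $V$ has codimension two, we distinguish whether or not it passes well inside the demand region.

**Lemma 4.3** *Let $\dim X/V=2$ and $0<\eta\le1$. If $-\eta\,\pi T\subset\pi T$, then $H\ge c(\eta)(s+\tau)$, where $c(\eta)>0$ depends only on $\eta$, $d$ and $\Lambda$.*

*Proof* The symmetric convex set $L=\pi T\cap(-\pi T)$ contains $\eta\,\pi T$. Choose $t^\circ$ with $t^\circ+\tau B\subset T$. Put $\lambda=\eta/4$ and $S=(1-\lambda)T+\lambda t^\circ$. Then $S+\lambda\tau B\subset T$. Since $\lambda\pi t^\circ\in L/4$ and $1-\lambda\ge\frac34$, we also have $L/2\subset\pi S$.

Let $z_*\in\pi S$ have a fibre $S\cap\pi^{-1}(z_*)$ of at least average volume. Every $z\in L/4$ can be written as $\frac\eta8z_*+(1-\frac\eta8)\tilde z$ with $\tilde z\in L/2$. The fibre over $z$ thus contains a copy of the fibre over $z_*$ scaled by $\eta/8$. Moreover $L/4\supset\frac\eta4\pi S$. It follows that the image under $\pi$ of the uniform law on $S$ is at least $(\eta/8)^d(\eta/4)^2$ times the uniform law on $L/4$.

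Next, let $z,z'$ be independent and uniform on $L/4$, and let $0<a\le1$. We claim that $[z,z']$ passes within $a$ of the origin with probability at least $a/4$. Fix $z$, which we may assume nonzero. Choose functionals $\ell,e$ of norm one on $X/V$ with $\ell(z)=0$ and $e(z)=\bar\gamma(z)$. If $e(z')\le0$, then $z'=-\alpha z+z''$ with $\alpha\ge0$ and $e(z'')=0$. The projection $z'\mapsto z''$ has norm at most two and kills $z$, so
$$\bar\gamma(z'')\le2\operatorname{dist}(z',\mathbb Rz)=2|\ell(z')|.$$
The point $z''/(1+\alpha)$ lies on $[z,z']$. The law of $\ell(z')$ is symmetric and unimodal on $[-1,1]$, or concentrated at $0$. So $|\ell(z')|\le a/2$ with probability at least $a/2$. By symmetry, $e(z')\le0$ on at least half of this event. This proves the claim.

Take $a=s/64+\lambda\tau/2$ and a unit vector $v\in V$. If $\operatorname{dist}(x,V)\le a$, one of the points $x\pm\lambda\tau v$ has norm at least $\lambda\tau$ and is therefore axial. Hence, for one of the two sets $S\pm\lambda\tau v$, a segment with independent uniform endpoints contains an axial point with probability at least $c(\eta)a$. The uniform law on either set is at most $C\mu$. Lemma 4.1 finishes the proof. □

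The remaining case is a stable form of the planar hull property.

**Lemma 4.4** *There is $\eta=\eta(d,\Lambda)\in(0,1]$ with the following property. If $\dim X/V=2$ and $-\eta\,\pi T\not\subset\pi T$, then $H\ge c(s+\tau)$.*

*Proof* Suppose that $H\le\kappa(s+\tau)$. We derive a contradiction when $\eta$ and $\kappa$ are small enough in terms of $d$ and $\Lambda$. No constant below depends on $\eta$ or $\kappa$.

*Step 1: coordinates.* By separation, there is a linear functional $h$ vanishing on $V$ such that
$$\max_Th=1,\qquad\min_Th\ge-\eta .$$
By Lemma 4.2 we may assume that $\pi T$ spans $X/V$, so every hyperplane containing $V$ is $\mu$-null. Rotating such a hyperplane through a half turn gives a linear functional $r$ vanishing on $V$ with
$$\mu\{r>0\}=\mu\{r<0\}=\tfrac12,\qquad\max_T|r|=1.$$
By Lemma 2.2(2), $\mu\{h<0\}\le C\eta<\frac12$. Thus $r$ and $h$ are linearly independent, and $V=\ker r\cap\ker h$. The same lemma gives $c_1$ with $\mu\{|r|\le c_1\}\le\frac18$.

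Let $w$ be a vector of least norm with $r(w)=0$ and $h(w)=1$, and put $\delta=\gamma(w)$. Then $\operatorname{dist}(z,V)=|h(z)|\delta$ whenever $r(z)=0$.

Join a point of $T$ where $h=1$ to a point of $T$ with $|r|>c_1$ on the other side of $\ker r$. This segment contains a point $z_0$ with
$$z_0\in T,\qquad r(z_0)=0,\qquad h(z_0)\ge c_1/2-\eta\ge c_1/4.\tag{4}$$
Since $\gamma(z_0)\le2$, we obtain $\delta\le C$.

*Step 2: the region lies near a line.* We have $\mu\{r<-c_1\}\ge\frac38$ and $H\le2\kappa$. By Lemma 4.1 and Fubini's theorem, there are $\hat t\in T$ with $r(\hat t)<-c_1$ and a set $G\subset T\cap\{r>0\}$ with $\mu(G)\ge\frac14$ such that $[t,\hat t]$ has no axial point for any $t\in G$. The point $z$ where such a segment meets $\ker r$ satisfies
$$\tfrac12\gamma(z)+\tfrac s{64}<\operatorname{dist}(z,V)\le\delta .$$
In particular $s\le64\delta$.

Put $\hat u=\hat t/r(\hat t)$. For $t\in G$, the vector $t-r(t)\hat u=(1+r(t)/|r(\hat t)|)\,z$ has norm at most $C\delta$. By Lemma 2.2(2), the seminorm $t\mapsto\gamma(t-r(t)\hat u)$ is then at most $C\delta$ on all of $T$. Let $u=\hat u-h(\hat u)w$. Then $\gamma(u)\le C$, and every $t\in T$ has the form
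$$t=r(t)u+h(t)w+y(t),\qquad y(t)\in V,\quad\gamma(y(t))\le C\delta.\tag{5}$$
A functional of norm one that vanishes at $u$ is thus bounded by $C\delta$ in absolute value on $T$, which gives $\tau\le C\delta$. Consequently
$$H\le C\kappa\delta.\tag{6}$$

*Step 3: on each half of $T$, the restriction of $q$ to $V$ is almost constant.* Let $\mu_\pm$ be $\mu$ conditioned on $T_\pm=T\cap\{\pm r\ge0\}$. Put $\bar q=\int q\,\mathrm d\mu_+=-\int q\,\mathrm d\mu_-$ and
$$e(t)=\|q(t)-\operatorname{sgn}r(t)\,\bar q\|_V .$$
We claim that
$$\|\bar q\|_V\le C\sqrt\kappa,\qquad\int e\,\mathrm d\mu\le C\sqrt\kappa\,\delta.\tag{7}$$
The first bound follows from Lemma 4.1.

For the second, take $p\in\partial\gamma(u)$ and put $f=\gamma-\langle p,\cdot\rangle$. This convex function vanishes on $\mathbb R_+u$, so $0\le f\le C\delta$ on $T_+$ by (5). We have $\beta(t,t')=b(t,t')+b(t',t)$, where
$$b(t,t')=f(t')-f(t)+\langle q(t)-p,t-t'\rangle\ge0.$$
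Fix $t'\in T_+$ and let $n=\dim T$. In polar coordinates at $t'$, a uniform point of $T_+$ is $t=t'+\lambda(\zeta-t')$. Here $\zeta\in T_+$ and, given $\zeta$, the variable $\lambda$ has density $n\lambda^{n-1}$ on $[0,1]$. Writing $\psi(\lambda)=f(t)$, we have $b(t,t')\le\psi(0)+\lambda\psi'(\lambda)$ for almost every $\lambda$. Integration by parts gives $\int_0^1n\lambda^n\psi'(\lambda)\,\mathrm d\lambda\le n\psi(1)$. Since $b\ge0$, we can pass from the uniform law to $\mu_+$, and we obtain
$$\iint\beta\,\mathrm d\mu_+\mathrm d\mu_+\le C\delta .$$

Now integrate (3) against $\mu_+\otimes\mu_+$ with $N=\lceil(\delta/\varepsilon)^{1/2}\rceil$. Jensen's inequality, Lemma 2.2(1) and (6) yield
$$\int e\,\mathrm d\mu_+\le\frac Cs\Big(N\varepsilon+\frac\delta N\Big)\le C\big(\sqrt{H\delta}+Hs\big)\le C\sqrt\kappa\,\delta .$$
The same argument, with $-p$ in place of $p$, applies to $\mu_-$. This proves (7).

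*Step 4: pairing the customers.* For $j\ge0$, let $a_j^\pm$ be the least number with $\mu_\pm\{|r|\le a_j^\pm\}=2^{-j}$. Parts 2 and 3 of Lemma 2.2 give $c2^{-j}\le a_j^\pm\le C2^{-j}$. Define the blocks
$$S_j^\pm=\{t\in T_\pm:a_{j+1}^\pm<|r(t)|\le a_j^\pm\},\qquad\mu_\pm(S_j^\pm)=2^{-j-1}.$$
The convex set $T_\pm\cap\{|r|\le a^\pm_j\}$ contains $z_0$. By (4) and Lemma 2.2(2), there is $c_2$, independent of $j$, such that at most one eighth of its mass satisfies $|h|\le c_2$. Call $t$ *low* if $h(t)<c_2$, and *high* otherwise. If $\eta\le c_2$, low points carry at most a quarter of the mass of each block.

For each $j$, couple the low part of $S_j^+$ with an equal mass from the high part of $S_j^-$, and the low part of $S_j^-$ with an equal mass from the high part of $S_j^+$. Couple the remaining masses of the two blocks independently. Summing over $j$ gives a probability measure $\Gamma$ with marginals $\mu_+$ and $\mu_-$. Almost every pair has a high member, and pairs with two high members carry at least half of the mass at each index $j$.

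*Step 5: the contradiction.* Let $(t,t')$ be one of these pairs, and let $z$ be the point where $[t,t']$ meets $\ker r$. Since $|r(t)|$ and $|r(t')|$ are comparable, $z$ is a convex combination of $t$ and $t'$ with both weights at least some $c_3$. If $\eta\le c_2c_3/2$, then $h(z)\ge c_2c_3/2$.

Because $\gamma$ is symmetric, the functional $q(t)+q(t')$ is nonnegative at $t$ and at $t'$. It is therefore nonnegative at $z=h(z)w+y(z)$. Its norm on $V$ is at most $e(t)+e(t')$. By (5),
$$\langle q(t)+q(t'),w\rangle\ge-C\delta\,(e(t)+e(t')).\tag{8}$$

Pairs close to $\ker r$ satisfy a better bound. By (5), $\gamma(t)\ge\operatorname{dist}(t,V)\ge h(t)\delta-C|r(t)|$. Hence
$$h(t)\langle q(t),w\rangle=\gamma(t)-r(t)\langle q(t),u\rangle-\langle q(t),y(t)\rangle\ge h(t)\delta-C|r(t)|-C\delta g(t).$$
By (7), $g(t)\le e(t)+C\sqrt\kappa$. Thus there is $c_4$ such that, for small $\kappa$, every high point with $|r(t)|\le c_4\delta$ satisfies
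$$\langle q(t),w\rangle\ge\delta/2-C\delta e(t).$$
For a pair of such points we may add $\delta$ to the right side of (8). By Step 4 and the bound $\delta\le C$, these pairs have $\Gamma$-measure at least $c\delta$. Integrating and using (7), we get
$$0=\int\langle q(t)+q(t'),w\rangle\,\mathrm d\Gamma\ge c\delta^2-C\sqrt\kappa\,\delta^2 .$$
This is impossible for small $\kappa$. □

We now drop the normalization and combine the lemmas.

**Theorem 4.1** *Let $d\ge2$, let $\gamma$ be any norm, and let $\mu$ be $\Lambda$-regular. Let $x^*\in M_\phi$ and $0<\varepsilon\le1$. The following statements hold with $C=C(d,\Lambda)$.*

1. *There is an affine subspace $A_2\ni x^*$ of codimension two such that*
$$\operatorname{dist}(x,A_2)\le C\varepsilon^{1/2}\Delta\quad\text{for all }x\in M_\phi^\varepsilon.$$
2. *If $d\ge3$, there is an affine subspace $A_3\ni x^*$ of codimension three such that*
$$\operatorname{dist}(x,A_3)\le C\min\{\varepsilon^{1/3},(\varepsilon/\tau)^{1/2}\}\,\Delta\quad\text{for all }x\in M_\phi^\varepsilon.$$
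*The second term of the minimum is omitted if $\tau=0$.*

*Proof* Assume that $x^*=0$ and $\Delta=1$. Put $m=d-1$ for part 1 and $m=d-2$ for part 2. Starting from $V_0=\{0\}$, choose $v_i\in M_\phi^\varepsilon$ at maximal distance $s_i$ from $V_{i-1}$, and set $V_i=V_{i-1}+\mathbb Rv_i$. Since $\gamma(x)\le\phi(x)+\phi(0)\le3$ on $M_\phi^\varepsilon$, we have $3\ge s_1\ge s_2\ge\cdots$.

The set $M^\varepsilon_\phi$ lies within $s_m$ of $V_{m-1}$, and hence within $s_m$ of any $(m-1)$-dimensional subspace containing $V_{m-1}$. So it suffices to bound $s_m$. We may assume $s_m>0$, in which case $\dim V_m=m$.

Let $y=\sum_{i\le m}\alpha_iv_i$. The seminorm $\operatorname{dist}(\cdot,V_{i-1})$ vanishes at $v_j$ for $j<i$, equals $s_i$ at $v_i$, and is at most $s_i$ at $v_j$ for $j>i$. Therefore
$$|\alpha_i|\le\gamma(y)/s_m+\sum_{j>i}|\alpha_j| .$$
By downward induction, $|\alpha_i|\le2^{m-i}\gamma(y)/s_m$. Thus (2) holds with $V=V_m$ and $s=s_m/3$.

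If $m=d-1$, Lemma 4.2 gives $\varepsilon\ge cs^2$. If $m=d-2$, Lemmas 4.3 and 4.4 give $\varepsilon\ge cs^2(s+\tau)$. □

**Corollary 4.1** *Let $\mu$ be $\Lambda$-regular, let $d\in\{2,3\}$, and let $x^*$ be the optimal solution. If $\rho:=\gamma(x-x^*)/\Delta\le1$, then*
$$\phi(x)-\phi^*\ge\begin{cases}c\,\Delta\rho^2&\text{if }d=2,\\ c\,\Delta\rho^2(\rho+\tau)&\text{if }d=3,\end{cases}$$
*where $c>0$ depends only on $\Lambda$.*

*Proof* For $x\ne x^*$, apply Theorem 4.1 with $\varepsilon=(\phi(x)-\phi^*)/\Delta\in(0,1]$. The subspace $A_d$ is $\{x^*\}$. □

The next example shows that the dependence on $\varepsilon$ and $\tau$ cannot be improved in any dimension.

*Example 4.1* Let $k\in\{1,2\}$, $d>k$ and $X=\mathbb R^k\times\mathbb R^{d-k}$, with $\gamma(y,z)=\max\{\|y\|_2,\|z\|_2\}$. For $0\le a\le\frac12$, take uniform demand on $\{\|y\|_2\le1,\ \|z\|_2\le a\}$. Then $\Delta=2$ and $\tau=a/2$, and $0$ is optimal by symmetry. Since $\mathbb P(\|y\|_2\le b)=b^k$ for $0\le b\le1$, we have for $\|\xi\|_2\le\frac12$
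$$\phi(0,\xi)=\mathbb E\|y\|_2+\frac1{k+1}\,\mathbb E\|z-\xi\|_2^{k+1}.$$
The linear term in $\xi$ vanishes by symmetry. Taylor's formula gives
$$\phi(0,\xi)-\phi^*\le\begin{cases}\frac12\|\xi\|_2^2&\text{if }k=1,\\ \|\xi\|_2^2\,(\|\xi\|_2+a)&\text{if }k=2.\end{cases}$$
So $M_\phi^\varepsilon$ contains a ball of the subspace $\{0\}\times\mathbb R^{d-k}$. Its radius $\rho$ is of order $\varepsilon^{1/2}$ if $k=1$, and of order $\min\{\varepsilon^{1/3},(\varepsilon/\tau)^{1/2}\}$ if $k=2$.

On any affine subspace of codimension $k+1$, some functional of norm one that depends only on $z$ is constant. This functional takes the values $\pm\rho$ on the ball. Hence some point of $M_\phi^\varepsilon$ is at distance at least $\rho$ from the subspace.

Theorem 3.2 shows, moreover, that no bound tending to zero with $\varepsilon$ holds for codimension four.

## 5 The extended model

Following [12, Sect. 5], let $\Phi$ be a monotone norm on $\mathbb R^K$, and let $\mu_1,\dots,\mu_K$ be probability measures with finite first moments. Consider
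$$\min_{x\in X}\ F(x):=\Phi(\bar d_1(x),\dots,\bar d_K(x)),\qquad\bar d_i(x)=\int\gamma(x-t)\,\mu_i(\mathrm dt),$$
with optimal value $F^*$. This covers, for instance, the center and cent-dian objectives for several populations living in one region.

**Theorem 5.1** *Assume that all the $\mu_i$ have the same convex support $T$.*

1. *The optimal solution set is a point or has dimension at most $d-3$.*
2. *If $d\ge2$ and every $\mu_i$ is $\Lambda$-regular, Theorem 4.1 holds for any minimizer $x^*$ of $F$, with $\{x:F(x)\le(1+\varepsilon)F^*\}$ in place of $M_\phi^\varepsilon$. The constant depends on neither $\Phi$ nor $K$.*

*Proof* We may assume that $T$ is not a point, so $F^*>0$. Let $x^*$ minimize $F$. By the chain rule [12, Lemma 5.1], there is a nonnegative subgradient $\omega$ of $\Phi$ at $(\bar d_i(x^*))_i$ such that $x^*$ minimizes $\sum_i\omega_i\bar d_i$. Since $\Phi$ is a norm, $F\ge\sum_i\omega_i\bar d_i$, with equality at $x^*$.

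Let $\phi$ be the objective for the mixture $\mu=\sum_i\omega_i\mu_i/\sum_i\omega_i$. Then $x^*\in M_\phi$ and $\phi(x)/\phi^*\le F(x)/F^*$ for all $x$. The support of $\mu$ is $T$, so part 1 follows from Theorem 3.1. Under the hypothesis of part 2, $\mu$ is $\Lambda$-regular and $\phi^*\le\Delta$. Hence $\{F\le(1+\varepsilon)F^*\}\subset M_\phi^\varepsilon$. □

## 6 Discretization

The scheme of [12, Theorem 7.1] replaces the region by weighted points and controls the error in the objective value. In dimensions two and three we can now control the error in the location as well, for every norm.

**Corollary 6.1** *Let $d\in\{2,3\}$, let $\mu$ be $\Lambda$-regular with optimal solution $x^*$, and let $0<\varepsilon\le\frac12$. Partition $T$ into countably many Borel sets $E_a$, each contained in the ball of radius $\varepsilon\Delta$ about a point $a$. Then every minimizer $x$ of $\sum_a\mu(E_a)\gamma(x-a)$ satisfies*
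$$\gamma(x-x^*)\le\begin{cases}C\varepsilon^{1/2}\Delta&\text{if }d=2,\\ C\min\{\varepsilon^{1/3},(\varepsilon/\tau)^{1/2}\}\,\Delta&\text{if }d=3.\end{cases}$$

*Proof* The two objectives differ by at most $\varepsilon\Delta$ everywhere, so $x\in M_\phi^{2\varepsilon}$. Apply Theorem 4.1. □

We do not claim that these rates are optimal for this particular kind of perturbation.

## 7 Concluding remarks

Convexity of the demand region can replace strict convexity of the norm as a condition for uniqueness exactly up to dimension three. Our proofs use a single symmetric norm for all customers, so they do not cover asymmetric gauges or the customer-dependent norms allowed in [12]. We have not optimized the constants in Theorem 4.1. It would be interesting to know whether they can be taken independent of $d$, and whether the theorem extends to log-concave demand with $\phi^*$ in place of $\Delta$.

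## References

1. Cardot, H., Cénac, P., Zitt, P.-A.: Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. Bernoulli **19**, 18–43 (2013)
2. Carrizosa, E., Conde, E., Muñoz-Márquez, M., Puerto, J.: The generalized Weber problem with expected distances. RAIRO Rech. Opér. **29**, 35–57 (1995)
3. Durier, R.: The Fermat–Weber problem and inner-product spaces. J. Approx. Theory **78**, 161–173 (1994)
4. Durier, R., Michelot, C.: Geometrical properties of the Fermat–Weber problem. Eur. J. Oper. Res. **20**, 332–343 (1985)
5. Garkavi, A.L., Shmatkov, V.A.: On the Lamé point and its generalizations in a normed space. Math. USSR Sb. **24**, 267–286 (1974)
6. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
7. Ioffe, A.D., Levin, V.L.: Subdifferentials of convex functions. Trans. Mosc. Math. Soc. **26**, 1–72 (1972)
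8. Kemperman, J.H.B.: The median of a finite measure on a Banach space. In: Dodge, Y. (ed.) Statistical Data Analysis Based on the $L_1$-Norm and Related Methods, pp. 217–230. North-Holland, Amsterdam (1987)
9. Martini, H., Swanepoel, K.J., Weiss, G.: The Fermat–Torricelli problem in normed planes and spaces. J. Optim. Theory Appl. **115**, 283–314 (2002)
10. Minsker, S., Strawn, N.: The geometric median and applications to robust mean estimation. arXiv:2307.03111 (2023)
11. Moran, S., Shlimovich, A., Yehudayoff, A.: Intuitive norms are Euclidean. arXiv:2501.02561 (2025)
12. Puerto, J., Rodríguez-Chía, A.M.: On the structure of the solution set for the single facility location problem with average distances. Math. Program. **128**, 373–401 (2011)
13. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
14. Talbut, R., McCormack, A., Monod, A.: On the uniqueness of Fréchet means for polytope norms. arXiv:2603.15785 (2026)
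15. Wendell, R.E., Hurter, A.P.: Location theory, dominance, and convexity. Oper. Res. **21**, 314–320 (1973)
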